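# AVERAGE PERFORMANCE OF THE SPARSEST APPROXIMATION AT EVERY TOLERANCE AND FOR EVERY NORM

Claude

*Autonomous unpublished manuscript*

□ *Fix a dictionary with $M$ columns in $\mathbb R^N$, a norm and a tolerance $\tau$, and consider the data lying within $\tau$ of a combination of $K$ columns. Malgouyres and Nikolova found the leading term, as $\tau/\theta\to0$, of the measure of these data in a ball of radius $\theta$. We improve their theorem in two steps. For every dictionary, we correct the lower bound, sharpen the upper bound and compute the second-order term. For Gaussian dictionaries, we treat all tolerances at once. If $\lambda$ is the expected number of admissible supports, a $K$-sparse solution exists with probability $1-\mathrm e^{-\lambda}$, up to an explicit relative error. This error is bounded independently of the norm, the datum and the tolerance. Apart from logarithms, it is $O(N^4(K/M)^\gamma)$ with $\gamma=\min\{1,(K-1)/(N-K)\}$. We deduce, for almost every large Gaussian dictionary, an equivalent of the measure that is uniform over all $\tau$ and $\theta$. The main tool is an inequality for random subspaces meeting an arbitrary thin convex cone.*

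**Keywords** Best K-term approximation; Convex cones; Dictionary; Intrinsic volumes; $\ell_0$ norm; Poisson approximation; Sparse representations.

**AMS Subject Classification** Primary 41A46, 60D05; Secondary 52A22, 52A39.

## 1. INTRODUCTION

### 1.1. The Sparsest Approximation

Let $A$ be a real $N\times M$ matrix of rank $N$, called the dictionary. Given a norm $\|\cdot\|$, a tolerance $\tau>0$ and a datum $d\in\mathbb R^N$, consider

$$(\mathscr P_d):\qquad \text{minimize } \ell_0(u)\quad\text{subject to}\quad \|Au-d\|\le\tau,$$

where $\ell_0(u)$ counts the nonzero entries of $u$. The minimum is written $\operatorname{val}(\mathscr P_d)$. In compression it governs the code length, so one wants to know how often it is small.

### 1.2. Average Performance in Approximation

Malgouyres and Nikolova [9] proposed to rate the model by the law of $\operatorname{val}(\mathscr P_d)$ when $d$ is uniform in the ball $B_\delta(\theta)$ of a second norm $\delta$. With $\mathbb L^k$ denoting the $k$-dimensional Lebesgue measure, this amounts to computing

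$$\Phi_K(\tau,\theta)\overset{\rm def}=\mathbb L^N\big(\Sigma_K^\tau\cap B_\delta(\theta)\big),\qquad \Sigma_K^\tau\overset{\rm def}=\{d:\operatorname{val}(\mathscr P_d)\le K\}.$$

Their main result [9, Theorem 2] is a pair of bounds leading to

$$\Phi_K(\tau,\theta)=\theta^N\big(\mathbf C_K\,t^{N-K}+O(t^{N-K+1})\big)\quad\text{as } t=\tau/\theta\to0. \tag{1}$$

The remainder depends on the dictionary, on both norms and on the dimension. The authors regard this as the main limitation of their result and ask how the remainder behaves with $N$ [9, section 1.5]. They also ask for a negative correction in the upper bound, for the effect of a smooth $\delta$, and for other data distributions [9, section 8]. In addition, (1) describes only the lower tail of the law. It does not reach the tolerances at which a $K$-sparse solution becomes likely.

### 1.3. Related Results

The other average-case results known to us concern the Euclidean norm. Limits valid for all dictionaries were obtained in [1, 6]. Mulayoff and Michaeli [13] bound the size of a successful dictionary from both sides, within a factor of order $N/K$. They use block-diagonal dictionaries to avoid the overlaps between supports. Fan, Shao and Zhou [5] find the law of the best $K$-term fit by a random dictionary when $K\ln(MN)=o(N^{1/7})$, a regime in which the fit captures a vanishing part of the datum.

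Poisson limits for rare configurations of random points go back at least to Silverman and Brown [20]; see [19] for geometric applications. Covering by flats spanned by optimal or random points is the subject of the recent preprint [15], whose full text we could not consult. We therefore claim no novelty for the mere existence of a Euclidean Poisson limit in fixed dimension. Our aim is a relative error bound that holds for all norms and is polynomial in the dimension.

We use the Chen–Stein method in the form of [3], after discarding atypical supports. Such truncations are common in second moment arguments; see [22] for sparse regression codes.

### 1.4. Framework and Notations

Throughout, $1\le K\le N-1$, $n=N-K$ and $t=\tau/\theta$. By scaling, $\Phi_K(\tau,\theta)=\theta^N\Phi_K(t,1)$.

The Euclidean norm is $|\cdot|$. Its unit ball in $\mathbb R^l$ is $B_2^l$, with volume $\alpha(l)$, and $B_2=B_2^N$. The unit ball of $\|\cdot\|$ is $B$, and "dist" refers to $\|\cdot\|$. We put $\eta=\max_B\delta$ and $\eta_2=\max_B|\cdot|$. For a subspace $V$, the orthogonal projection onto $V$ is $P_V$, and $V^\tau=V+\tau B$.

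Let $\mathscr A_J$ be the span of the columns $a_l$, $l\in J$, and let $\mathscr E$ be the set of distinct $K$-dimensional subspaces of this form. Then $\Sigma_K^\tau=\bigcup_{V\in\mathscr E}V^\tau$ by [9, Theorem 1]. The constant in (1) is

$$\mathbf C_K=\sum_{V\in\mathscr E}C_V,\qquad C_V=\mathbb L^n(P_{V^\perp}B)\,\mathbb L^K(V\cap B_\delta(1)).$$

A dictionary is *Gaussian* if its columns are independent centered Gaussian vectors with a common invertible covariance. It is *standard* if this covariance is the identity. For a Gaussian dictionary and a fixed $d$, set

$$p=p(d)=\mathbb P\big(d\in\mathscr A^\tau_{\{1,\dots,K\}}\big),\qquad \lambda=\lambda(d)=\binom MK\,p .$$

With $\lambda_-=\min\{1,\lambda\}$ and $\lambda_+=\max\{1,\lambda\}$, define

$$\gamma=\min\Big\{1,\frac{K-1}{n}\Big\},\quad \omega=\lambda_-^{1/n}\Big(\frac KM\Big)^{\gamma},\quad L=3+\ln\frac1\omega,\quad \varepsilon(\omega)=1300\,NK^3\,\omega L^3. \tag{2}$$

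The function $\varepsilon$ increases on $(0,1]$. Hence $\varepsilon(\omega)\le\varepsilon_*\overset{\rm def}=\varepsilon((K/M)^\gamma)$, a number depending only on $N$, $M$ and $K$.

### 1.5. Our Contribution

- For every dictionary, Theorem 1 gives bounds valid for all $\tau,\theta$ and identifies the next term of (1). This term never vanishes, however smooth $\delta$ is. The theorem also repairs the lower bound of [9, Theorem 2], which is false as stated (Remark 1).

- Our main result is Theorem 2. For a Gaussian dictionary, $K\ge2$, and every norm, datum and tolerance,
$$\left|\frac{\mathbb P(\operatorname{val}(\mathscr P_d)\le K)}{1-\mathrm e^{-\lambda}}-1\right|\le\varepsilon(\omega)\le\varepsilon_* .$$
For instance, $\varepsilon_*\to0$ as $N\to\infty$ if $K>N/2$ and $M\ge N^6$. A polynomial size suffices whenever $K/N$ stays bounded below. For $n\ge\max\{2,K-1\}$, the order $\omega$ is attained (Proposition 4).

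- Theorems 3 and 4 pass to individual dictionaries. The first allows any data distribution and any dimension. The second replaces (1), almost surely as $M\to\infty$, by an explicit equivalent that is uniform over all $\tau,\theta>0$.

- Section 6 treats small random perturbations of an arbitrary dictionary. Section 7 determines the smallest size of a successful dictionary in a Euclidean setting.

## 2. MEASURING DATA SETS FOR AN ARBITRARY DICTIONARY

For a subspace $W$ of dimension $k$ and $y\in W^\perp$, put $s_W(y)=\mathbb L^k((y+W)\cap B_\delta(1))$. If $k\ge1$, Brunn's theorem [17] says that $s_W^{1/k}$ is concave on its support. If $k=0$, then $s_W$ is the indicator of $B_\delta(1)$. Being even, $s_W$ is therefore maximal and continuous at $0$, with one-sided directional derivatives $s_W'(0;y)\le0$.

For a Borel function $f\ge0$ invariant under translations by $W$, write $[f]_W=s_W(0)\int_{W^\perp}f$.

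**Lemma 1.**

(i) *If $[f]_W<\infty$, then $t^{k-N}\int_{B_\delta(1)}f(x/t)\,dx$ is at most $[f]_W$ and tends to $[f]_W$ as $t\to0$.*

(ii) *If $\dim V=K$, then $C_Vt^n(1-\eta t)_+^K\le\mathbb L^N(V^t\cap B_\delta(1))\le C_Vt^n$.*

*Proof.* By Fubini's theorem, the quantity in (i) equals $\int_{W^\perp}f(y)s_W(ty)\,dy$. This gives (i) and the upper bound in (ii). Let $y=P_{V^\perp}w$ with $w\in B$, and let $\eta t<1$. Then $(ty+V)\cap B_\delta(1)$ contains $tw+(V\cap B_\delta(1-\eta t))$. So

$$s_V(ty)\ge(1-\eta t)_+^K\,s_V(0)\qquad\text{for } y\in P_{V^\perp}B, \tag{3}$$

and the lower bound follows. □

Call $V\in\mathscr E$ *active* at $x$ if $x\in V^1$. Let $Z(x)$ count the active subspaces, and let $Z_W(x)$ count those containing $W$. Define

$$\mathbf B_K=-\sum_{V\in\mathscr E}\int_{P_{V^\perp}B}s_V'(0;y)\,dy,\qquad \mathbf D_K=\sum_{\dim W=K-1}\big[(Z_W-1)_+\big]_W,$$

$$\mathbf R_{K,k}=\sum_{\substack{\{V_1,V_2\}\subset\mathscr E\\ \dim(V_1\cap V_2)=k}}\big[\mathbf 1_{V_1^1\cap V_2^1}\big]_{V_1\cap V_2}.$$

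Only the finitely many subspaces $W$ of the form $V_1\cap V_2$ contribute to $\mathbf D_K$. The brackets are finite because, for any nonempty $\mathscr F\subset\mathscr E$, the function $\max_{V\in\mathscr F}\operatorname{dist}(\cdot,V)$ is a norm on $(\bigcap_{V\in\mathscr F}V)^\perp$.

**Theorem 1.** *For any dictionary, any two norms and any $t>0$,*

$$\mathbf C_Kt^n(1-\eta t)_+^K-\mathbf D_Kt^{n+1}-\sum_{k=0}^{K-2}\mathbf R_{K,k}\,t^{N-k}\ \le\ \Phi_K(t,1)\ \le\ \mathbf C_Kt^n .$$

*Moreover,*

$$\Phi_K(t,1)=\mathbf C_Kt^n-(\mathbf B_K+\mathbf D_K)\,t^{n+1}+o(t^{n+1})\quad\text{as } t\to0 .$$

*We always have $\mathbf D_K>0$ and $\mathbf B_K\ge0$. If $\delta$ is $C^1$ away from the origin, then $\mathbf B_K=0$.*

The proof is in Appendix A.1.

**Remark 1.** Take $N=M=2$, $K=1$, Euclidean norms, $\theta=1$ and $\tau=1/10$. The lower bound of [9, Theorem 2] is then $8\tau(1-\tau)-8\pi\tau^2>0.46$, whatever the angle between the two columns. As this angle tends to $0$, the measure tends to that of a single strip in the disk, which is less than $0.4$.

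The error lies in the decomposition [9, (72)], which requires the orthogonal projections onto the two subspaces to commute. The constants $\mathbf D_K$ and $\mathbf R_{K,k}$ take the angles into account, and Theorem 1 shows that (1) remains true.

The overlaps between the sets $V^t$ cannot be avoided by a careful choice of columns in general position. The next statement is proven in Appendix A.2.

**Proposition 1.** *There is $c>0$, depending only on $N$ and the norms, with the following property. If every $K+1$ columns of $A$ are independent and $t\le cM^{-1/n}$, then*

$$\int_{B_\delta(1)}(Z(x/t)-1)_+\,dx\ \ge\ c\binom MK M^{1/n}\,t^{n+1}.$$

## 3. PRELIMINARIES ON RANDOM SUBSPACES AND CONES

### 3.1. Motivation

If $\tau<\|d\|$, then $d\in V^\tau$ exactly when $V$ meets the cone generated by $d+\tau B$ outside the origin. Supports that share columns give dependent events. We must therefore control how much the probability of meeting a cone can grow when $V$ is forced to contain a given subspace. Comparing $\|\cdot\|$ with the Euclidean norm would cost a factor exponential in $n$, so we work with the cone itself.

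In this section, a *cone* is a closed convex cone $\mathscr C\subset\mathbb R^N$ that has nonempty interior and contains no line. We write $p(\mathscr C)=\mathbb P(V\cap\mathscr C\ne\{0\})$, where $V$ is a uniformly distributed subspace of dimension $K$.

### 3.2. Measuring Thin Cones

We use the following facts on the intrinsic volumes $\mathcal V_k(Q)$ of a compact convex set $Q$. The general reference is [17].

- **(V1)** $\mathcal V_k$ is monotone, $k$-homogeneous, invariant under rigid motions and independent of the ambient space. It does not increase under orthogonal projections [14]. We have $\mathcal V_0=1$, $\mathcal V_k(B_2^l)=\binom lk\alpha(l)/\alpha(l-k)$ for $k\le l$, and $2\le\mathcal V_1(B_2^l)\le\sqrt{2\pi l}$ for $l\ge1$.
- **(V2)** For $x\neq0$, $\ \mathcal V_{k+1}(Q+[0,x])=\mathcal V_{k+1}(Q)+|x|\,\mathcal V_k(P_{x^\perp}Q)$.
- **(V3)** $\mathcal V_k(Q)$ is proportional to the mean volume of the projection of $Q$ onto a uniform $k$-dimensional subspace (Kubota). If $G$ is a standard Gaussian matrix with $k$ rows, then $\mathbb E\,\mathbb L^k(GQ)=k!\,\alpha(k)(2\pi)^{-k/2}\mathcal V_k(Q)$ [21].
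- **(V4)** The sequence $k!\,\mathcal V_k(Q)$ is log-concave [4, 12]. In particular, $(k+1)\mathcal V_{k+1}\le\mathcal V_1\mathcal V_k$.

Let $v_0,\dots,v_N\ge0$ be the conic intrinsic volumes of $\mathscr C$. The conic Crofton formula [18, section 6.5] reads $p(\mathscr C)=2(v_{n+1}+v_{n+3}+\cdots)$. We also need the known identity (see [2])

$$\mathcal V_k(\mathscr C\cap B_2)=\sum_{l=k}^Nv_l\,\mathcal V_k(B_2^l). \tag{4}$$

To recover it, let $\Pi$ and $\Pi^\circ$ be the Euclidean projections onto $\mathscr C$ and onto its polar. The squared Euclidean distance from $x$ to $\mathscr C\cap B_2$ is $(|\Pi x|-1)_+^2+|\Pi^\circ x|^2$. By [10, Theorem 3.1], the integral of a function of $(|\Pi x|,|\Pi^\circ x|)$ is the mixture, with weights $v_l$, of the same integrals for $l$-dimensional subspaces. Apply this to the parallel bodies of $\mathscr C\cap B_2$ and compare coefficients in Steiner's formula.

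**Lemma 2.** *Let $E$ be a Euclidean space of dimension $l>n$. Let $V$ be a uniform subspace of $E$ of codimension $n$, and let $u$ be uniform on the unit sphere of $V$. For a compact convex $Q\subset E$ containing $0$,*

$$\mathcal V_{n+1}(Q)=\mathcal V_{n+1}(B_2^l)\ \mathbb E\Big(\max_{x\in Q\cap V}\langle x,u\rangle\Big)^{n+1}. \tag{5}$$

*Consequently, for $r>0$,*

$$\mathbb P\big(\exists x\in Q\cap V:\ |x|=r\big)\le\frac{2\,\mathcal V_{n+1}(Q)}{\alpha(n+1)\,r^{n+1}}. \tag{6}$$

*Proof.* The subspace $H=V^\perp\oplus\mathbb Ru$ of $E$ is uniform of dimension $n+1$. Given $H$, the vector $u$ is uniform on its unit sphere. Since $P_Hx\in\mathbb Ru$ exactly when $x\in V$, the maximum in (5) is the radial function of $P_HQ$ at $u$. Polar coordinates and Kubota's formula give (5) up to a constant, which is found by taking for $Q$ the unit ball of $E$.

The number $b=\mathbb E(\langle z,u\rangle_+^{n+1}\mid V)$ is the same for all $V$ and all unit vectors $z\in V$. The expectation in (5) is at least $b\,r^{n+1}$ times the probability in (6). If $Q$ is the unit ball of an $(n+1)$-dimensional subspace, then $Q\cap V$ is almost surely a diameter, and (5) gives $\alpha(n+1)=2b\,\mathcal V_{n+1}(B_2^l)$. This proves (6). □

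**Lemma 3.** *If $p(\mathscr C)\le(2\pi N)^{-n}$, then $\mathcal V_{n+1}(\mathscr C\cap B_2)\le\alpha(n+1)\,p(\mathscr C)$.*

*Proof.* Put $D=\mathscr C\cap B_2$ and $w_k=k!\,\mathcal V_k(D)$. By (5), (V4) and (V1),

$$w_{n+1}\le p(\mathscr C)\,(n+1)!\,\mathcal V_{n+1}(B_2)\le p(\mathscr C)(2\pi N)^{(n+1)/2}\le1 .$$

Since $D$ contains a unit segment, $w_1\ge1$. Log-concavity then gives $w_{n+2}\le w_{n+1}$, that is, $(n+2)\mathcal V_{n+2}(D)\le\mathcal V_{n+1}(D)$. For $l\ge n+2$, (V1) shows that

$$(n+2)\mathcal V_{n+2}(B_2^l)=\mathcal V_1(B_2^{l-n-1})\,\mathcal V_{n+1}(B_2^l)\ge2\,\mathcal V_{n+1}(B_2^l).$$

Using (4) twice and the Crofton formula, we obtain

$$\mathcal V_{n+1}(D)\le\alpha(n+1)v_{n+1}+\frac{n+2}2\mathcal V_{n+2}(D)\le\frac12\alpha(n+1)p(\mathscr C)+\frac12\mathcal V_{n+1}(D).\qquad\square$$

### 3.3. Subspaces Containing a Given Subspace

The next proposition is the geometric core of the article. Its proof is in Appendix A.3.

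**Proposition 2.** *Let $\mathscr C$ be a cone with $p(\mathscr C)\le(2\pi N)^{-n}$, and let $W$ be any subspace with $\dim W<K$. Let $V$ be uniform among the $K$-dimensional subspaces containing $W$. Then, for every $r>0$,*

$$\mathbb P\big(\exists x\in V\cap\mathscr C:\ |x|=1,\ |P_{W^\perp}x|\ge r\big)\le8N\,p(\mathscr C)\,r^{-n}.$$

Small values of $r$ will be handled by a standard tail estimate.

**Lemma 4.** *Let $k=i+j$ with $i,j\ge1$. Let $\rho$ be the length of the projection of a unit vector of $\mathbb R^k$ onto a uniform $i$-dimensional subspace. For $m\in\{i,j\}$ and $r>0$,*

$$\mathbb P(\rho\le r)\le(\mathrm ek/m)^{m/2}r^i\le2k^{m/2}r^i .$$

*Proof.* Let $x=(x',x'')\in\mathbb R^i\times\mathbb R^j$ be uniform in $B_2^k$. Then $\rho$ has the law of $|x'|/|x|\ge|x'|$, so $\mathbb P(\rho\le r)\le r^i\alpha(i)\alpha(j)/\alpha(k)$. The product of the balls of radii $\sqrt{i/k}$ and $\sqrt{j/k}$ lies in $B_2^k$. Hence $\alpha(i)\alpha(j)/\alpha(k)\le(k/i)^{i/2}(k/j)^{j/2}$. Finally, $(k/(k-m))^{k-m}\le\mathrm e^m$ and $(\mathrm e/m)^{m/2}\le\sqrt{\mathrm e}$. □

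In particular, for a standard Gaussian dictionary and $d\ne0$,

$$p(d)\le(\mathrm eN/n)^{n/2}\,(\eta_2\tau/|d|)^n. \tag{7}$$

## 4. THE PROBABILITY OF A $K$-SPARSE SOLUTION AT EVERY TOLERANCE

From now on, $K\ge2$ and the dictionary is Gaussian unless stated otherwise. In view of section 5, we treat one or two data together.

Let $\Delta\subset\mathbb R^N$ have one or two elements. Let $p$ be the probability that $\mathscr A^\tau_{\{1,\dots,K\}}$ meets $\Delta$, put $\lambda=\binom MKp$, and define $\omega$ and $L$ by (2). Let $Y$ count the sets $J$ with $\#J=K$ for which $\mathscr A_J^\tau$ meets $\Delta$. Thus $\mathbb EY=\lambda$. For $\Delta=\{d\}$, the event $Y\ge1$ is the event $\operatorname{val}(\mathscr P_d)\le K$.

**Proposition 3.** *If $NK^3\lambda_+\omega\le1/2$, then*

$$|\mathbb P(Y=0)-\mathrm e^{-\lambda}|\le650\,NK^3\,\lambda\lambda_+\,\omega L .$$

The proof is in Appendix A.4.

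**Theorem 2.** *Let $2\le K<N\le M$, and let $A$ be a Gaussian dictionary. For every norm $\|\cdot\|$, every $\tau>0$ and every $d\in\mathbb R^N$,*

$$\big|\mathbb P(\operatorname{val}(\mathscr P_d)\le K)-(1-\mathrm e^{-\lambda})\big|\le\varepsilon(\omega)\,(1-\mathrm e^{-\lambda}), \tag{8}$$

*with $\varepsilon(\omega)$ given by (2). The same bound holds for $\mathbb P(Y\ge1)$ when $\Delta$ has two elements.*

*Proof.* A linear change of variables makes the dictionary standard. It changes the norm and the data, but neither $Y$ nor $p$.

We have $0\le\mathbb P(Y\ge1)\le\lambda_-\le2(1-\mathrm e^{-\lambda})$, so the claim holds if $\varepsilon(\omega)\ge1$. Assume that $\varepsilon(\omega)<1$. Then $NK^3L\omega\le1/2$.

*Case $\lambda\le L$.* Proposition 3 applies. Its bound equals $650NK^3\lambda_-\lambda_+^2\omega L$, which is at most $\varepsilon(\omega)(1-\mathrm e^{-\lambda})$.

*Case $\lambda>L$.* Here $\mathrm e^{-\lambda}\le\omega$ and $1-\mathrm e^{-\lambda}>0.9$. So it suffices to show that $\mathbb P(Y=0)\le651NK^3\omega L^3$. This is clear if $\tau\ge\tau_0\overset{\rm def}=\min_{d\in\Delta}\|d\|$, since then $Y\ge1$ surely.

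Suppose that $\tau<\tau_0$. As a function of the tolerance, $p$ tends to $0$ at $0$ by (7), and we check below that it is continuous on $(0,\tau_0)$. Decrease the tolerance until $\lambda=L$. This leaves $\omega$ unchanged and does not decrease $\mathbb P(Y=0)$. Proposition 3 gives $\mathbb P(Y=0)\le\mathrm e^{-L}+650NK^3\omega L^3$, as required.

For the continuity, we show that $\mathbb P(\operatorname{dist}(d,V)=\tau)=0$ when $0<\tau<\|d\|$ and $V$ is uniform. Write $V=\ker G$, where $G$ is an $n\times N$ standard Gaussian matrix (compare [7]). The cone generated by $d+\tau B$ has a compact convex base $z+Q$, with $|z|=1$ and $Q\subset z^\perp$. Then

$$d\in V^\tau\iff-Gz\in GQ. \tag{9}$$

Almost surely, $G$ maps $z^\perp$ onto $\mathbb R^n$. If $-Gz$ is interior to $GQ$, then $V$ meets the interior of the cone, hence that of $d+\tau B$, and $\operatorname{dist}(d,V)<\tau$. Equality thus forces $-Gz\in\partial(GQ)$. This has probability zero, because $Gz$ is a standard Gaussian vector independent of the convex set $GQ$. □

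**Remark 2.** By Lemma 1(ii), $\int_{B_\delta(\theta)}\lambda$ equals $\mathbb E(\mathbf C_K)\,\tau^n\theta^K$ up to a factor between $(1-\eta t)_+^K$ and $1$. On average, the leading term of (1) is therefore obtained by replacing $1-\mathrm e^{-\lambda}$ with $\lambda$.

Theorem 2 is also informative for small dictionaries. Suppose that $A$ is standard, $M=O(N)$ and $n/N$ is bounded below. By (7), $\lambda^{1/n}=O(\eta_2\tau/|d|)$. Hence $\mathbb P(\operatorname{val}(\mathscr P_d)\le K)\sim\lambda$ as soon as $\eta_2\tau/|d|=o(N^{-4}\ln^{-3}N)$, although there are exponentially many supports in general.

**Proposition 4.** *Let $A$ be standard and $n\ge\max\{2,K-1\}$. There is $c>0$, depending only on $N$ and $\|\cdot\|$, with the following property. For all $M\ge N$ and $\tau\le cM^{-3K/n}$, some datum makes the left side of (8) at least $c\,\omega\,(1-\mathrm e^{-\lambda})$.*

*Proof.* Take $\delta=|\cdot|$. All integrals are over $d\in B_2$, and the constants $c_i$ depend only on $N$ and $\|\cdot\|$. Since $\lambda-\mathbb P(Y\ge1)=\mathbb E(Y-1)_+$, Proposition 1 gives

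$$\int\big(\lambda-\mathbb P(Y\ge1)\big)\ge c_1M^{K+1/n}\tau^{n+1}.$$

As $n\ge2$, we have $\lambda-(1-\mathrm e^{-\lambda})\le\min\{\lambda,\lambda^2\}\le\lambda^{1+3/(2n)}$. By (7) and $n+3/2<N$, the integral of this function is at most $c_2M^{K+3K/(2n)}\tau^{n+3/2}$. For small $c$, this is at most half of the previous lower bound.

Finally, $\gamma=(K-1)/n$, so (7) gives $\int\omega\,(1-\mathrm e^{-\lambda})\le\int\omega\lambda\le c_3M^{K+1/n}\tau^{n+1}$. Comparing the integrals proves the claim. □

## 5. STATISTICAL MEANING FOR AN INDIVIDUAL DICTIONARY

In [9] the dictionary is fixed and the datum is random. We now return to that point of view.

**Theorem 3.** *Under the assumptions of Theorem 2, let $\nu$ be any probability distribution on $\mathbb R^N$. Put*

$$\bar P=\int(1-\mathrm e^{-\lambda(x)})\,d\nu(x),\qquad \zeta=\sup_{\dim V=K}\nu(V^\tau).$$

*Then*

$$|\mathbb E\,\nu(\Sigma_K^\tau)-\bar P|\le\varepsilon_*\bar P,\qquad \mathbb E\big(\nu(\Sigma_K^\tau)-\bar P\big)^2\le3\varepsilon_*+\zeta .$$

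*Proof.* The first bound is the integral of (8).

For the second, let $\lambda_\cup(x,x')$ be the value of $\lambda$ for $\Delta=\{x,x'\}$. Put

$$\lambda_\cap=\lambda(x)+\lambda(x')-\lambda_\cup=\binom MK\mathbb P\big(x,x'\in\mathscr A^\tau_{\{1,\dots,K\}}\big).$$

Then $\int\lambda_\cap\,d\nu(x')\le\zeta\lambda(x)$, and

$$\mathrm e^{-\lambda_\cup}-\mathrm e^{-\lambda(x)-\lambda(x')}=\mathrm e^{-\lambda_\cup}(1-\mathrm e^{-\lambda_\cap})\le\mathrm e^{-\lambda(x)}\lambda_\cap .$$

Put $U=1-\nu(\Sigma_K^\tau)$ and $\bar U=1-\bar P$. Theorem 2 for two data gives

$$\mathbb EU^2\le\iint\mathrm e^{-\lambda_\cup}\,d\nu\,d\nu+\varepsilon_*\le\bar U^2+\zeta+\varepsilon_*.$$

Since $\mathbb EU\ge\bar U-\varepsilon_*$, expanding $\mathbb E(U-\bar U)^2$ ends the proof. □

Thus, when $\varepsilon_*$ is small, most dictionaries perform alike unless a single subspace can capture a sizable part of the data. For $\nu$ uniform on $B_\delta(\theta)$ we have $\zeta\le\binom NK(\eta t)^n$. This follows from Lemma 1(ii) and the Rogers–Shephard inequality [16],

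$$\mathbb L^n(P_{V^\perp}B_\delta(1))\,\mathbb L^K(V\cap B_\delta(1))\le\binom NK\mathbb L^N(B_\delta(1)).$$

In fixed dimension, the result becomes explicit and holds almost surely. Define

$$\psi(x)=\frac{n!\,\alpha(n)}{(2\pi)^n}\,\frac{\mathcal V_n(P_{x^\perp}B)}{|x|^n},\qquad F(s)=\int_{B_\delta(1)}\big(1-\mathrm e^{-s\psi(x)}\big)\,dx .$$

**Theorem 4.** *Fix $2\le K<N$ and the two norms. Let $A$ consist of the first $M$ terms of a sequence of independent standard Gaussian vectors. Almost surely,*

$$\lim_{M\to\infty}\ \sup_{\tau,\theta>0}\ \left|\frac{\mathbb L^N(\Sigma_K^\tau\cap B_\delta(\theta))}{\theta^N\,F\!\left(\binom MK(\tau/\theta)^{N-K}\right)}-1\right|=0,\qquad \lim_{M\to\infty}\frac{\mathbf C_K}{\binom MK}=F'(0).$$

The proof is in Appendix A.5. In the limit, formula (1) describes the tangent of $F$ at the origin, while Theorem 4 gives the whole curve.

## 6. VARIANTS

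### 6.1. A Result on Perturbed Dictionaries

Let $\lambda$, $\omega$ and $L$ be the quantities attached to $d$ and to a standard Gaussian dictionary.

**Proposition 5.** *Suppose that the columns of $A$ are independent, and that each $a_l/|a_l|$ has a density at most $\kappa$ with respect to the uniform probability on the sphere. Put $\tilde\lambda=\sum_{\#J=K}\mathbb P(d\in\mathscr A_J^\tau)$. If $NK^3\lambda_+\omega\le1/2$, then*

$$\big|\mathbb P(\operatorname{val}(\mathscr P_d)>K)-\mathrm e^{-\tilde\lambda}\big|\le650\,\kappa^{2K}NK^3\lambda\lambda_+\,\omega L .$$

*Proof.* Use the same functions $\xi_J$ of the columns as in Appendix A.4. Inequality (12) there requires only the independence of the columns. Its right side is a sum of terms, each of which is a probability, or a product of two probabilities, involving at most $2K$ directions in total. Each term is at most $\kappa^{2K}$ times its Gaussian value. □

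For example, start from *any* dictionary with unit columns, and move each column independently and uniformly in a spherical cap of radius $\sigma$. In fixed dimension, $\kappa=O(\sigma^{1-N})$. If $\lambda$ stays bounded, the error tends to $0$ as $M\to\infty$, even for $\sigma=M^{-c}$ with $0<c<\gamma/(2KN)$.

### 6.2. A Result on the Expectation

Return to a Gaussian dictionary, and show the dependence on $K$ by a subscript. We have $\mathbb E\operatorname{val}(\mathscr P_d)=\sum_{K=0}^{N-1}\mathbb P(\operatorname{val}(\mathscr P_d)>K)$. The terms $K=0$ and $K=1$ are explicit, so Theorem 2 gives

$$\Big|\mathbb E\operatorname{val}(\mathscr P_d)-\mathbf 1_{\{\|d\|>\tau\}}-(1-p_1)^M-\sum_{K=2}^{N-1}\mathrm e^{-\lambda_K}\Big|\le\sum_{K=2}^{N-1}\varepsilon_{*,K}.$$

For fixed $N$, the right side tends to $0$ as $M\to\infty$, independently of $d$, $\tau$ and the norm.

## 7. ILLUSTRATION: THE EUCLIDEAN NORM

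Let $\|\cdot\|=|\cdot|$, let $A$ be standard, and let $I$ denote the regularized incomplete beta function. For $\tau<|d|$,

$$p(d)=I_{\tau^2/|d|^2}\Big(\frac n2,\frac K2\Big),\qquad \psi(x)=\frac{\Gamma(N/2)}{\Gamma(n/2+1)\,\Gamma(K/2)}\,|x|^{-n}.$$

Take $d$ uniform on the unit sphere, so that $p$ is constant. Let $M^*$ be the least $M$ for which *some* dictionary yields a $K$-sparse solution with probability at least $q$.

**Corollary 1.** *Fix $q\in(0,1)$ and $\beta\in(0,1/2)$. If $\beta N\le K\le(1-\beta)N$ and $\tau\le N^{-5/\beta}$, then as $N\to\infty$,*

$$M^*=\big(1+O(1/N)\big)\,(K!/p)^{1/K}.$$

*Proof.* Put $M_0=(K!/p)^{1/K}$. For any dictionary, the probability of success is at most $\binom MKp\le(M/M_0)^K$. Hence $M^*\ge q^{1/K}M_0$.

Fix $b\ge1$ with $1-\mathrm e^{-b}>q$, and let $M=K+\lceil b^{1/K}M_0\rceil$. Then $\lambda\ge b$. By (7), $K/M_0\le\mathrm e\,p^{1/K}=O(\tau^{n/K})$. For large $N$ we have $\gamma n/K\ge\beta$, so both $K/M_0$ and $(K/M)^\gamma$ are $O(N^{-5})$. Thus $\varepsilon_*\to0$ and $M=(1+O(1/N))M_0$. By Theorem 3, for large $N$ some realization of the Gaussian dictionary succeeds with probability at least $q$. □

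The bounds of [13] concern a fixed tolerance and leave a multiplicative gap. At polynomially small tolerances, Corollary 1 gives the optimal size with its exact constant.

## 8. CONCLUSION AND PERSPECTIVES

For an arbitrary dictionary, we have corrected the bounds of [9] and found the second term of their expansion. For Gaussian dictionaries, we have replaced the expansion by a formula valid at every tolerance, with an error bound that is free of the norms and polynomial in the dimension.

Several questions remain open.

- We do not claim that the factor $NK^3L^3$ is optimal, nor the exponent $\gamma=1$ when $K-1>n$.
- Theorem 2 gives no information when $K$, $n$ and $M$ are all proportional to $N$ and the Euclidean tolerance is a fixed fraction of $|d|$.
- Proposition 5 loses a factor $\kappa^{2K}$. A polynomial bound for log-concave columns would cover dictionaries sampled from $B_\delta(\theta)$ itself.

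## APPENDIX

### A.1. Proof of Theorem 1

Since $\mathbf 1_{\{Z\ge1\}}=Z-(Z-1)_+$,

$$\Phi_K(t,1)=\sum_{V\in\mathscr E}\mathbb L^N(V^t\cap B_\delta(1))-\int_{B_\delta(1)}(Z(x/t)-1)_+\,dx. \tag{10}$$

*The bounds.* The upper bound follows from Lemma 1(ii). For the lower bound, fix a point with $Z\ge1$ and an active subspace $V_0$. The other active subspaces that meet $V_0$ in a given $W$ of dimension $K-1$ number $Z_W-1$. Therefore

$$(Z-1)_+\le\sum_{\dim W=K-1}(Z_W-1)_+\ +\sum_{\dim(V_1\cap V_2)\le K-2}\mathbf 1_{V_1^1\cap V_2^1}.$$

Insert this in (10) and apply Lemma 1.

*The expansion.* For $V\in\mathscr E$,

$$\mathbb L^N(V^t\cap B_\delta(1))=C_Vt^n+t^{n+1}\int_{P_{V^\perp}B}\frac{s_V(ty)-s_V(0)}t\,dy .$$

By (3), the integrand lies in $[-K\eta s_V(0),0]$. By dominated convergence, the sum in (10) is $\mathbf C_Kt^n-\mathbf B_Kt^{n+1}+o(t^{n+1})$, with $\mathbf B_K\ge0$.

The identity $(Z-1)_+=\sum_{\dim W=K-1}(Z_W-1)_+$ holds where $Z\le1$. It also holds where all active subspaces contain a common subspace of dimension $K-1$. Every other point lies in one of the finitely many sets $\bigcap_{V\in\mathscr F}V^1$ with $\dim\bigcap_{V\in\mathscr F}V\le K-2$. Both sides of the identity are bounded, so by Lemma 1(i) these sets contribute $O(t^{n+2})$. By the same lemma, the integral in (10) is $\mathbf D_Kt^{n+1}+o(t^{n+1})$.

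*The constants.* Among $K+1$ independent columns we find two members of $\mathscr E$ meeting in a subspace $W$ of dimension $K-1$. Then $Z_W\ge2$ near the origin, so $\mathbf D_K>0$.

If $\delta$ is $C^1$ away from $0$, the implicit function theorem shows that the radial function of $\{v\in V:\delta(v+y)\le1\}$ is $C^1$ in the direction and in $y$, for $y$ near $0$. Hence $s_V$ is differentiable at $0$. It is even, so its derivative vanishes there and $\mathbf B_K=0$.

### A.2. Proof of Proposition 1

Under the assumption, if $\#S=K-1$ and $\#J=K$, then $\mathscr A_S\subset\mathscr A_J$ exactly when $S\subset J$. Each $J$ contains $K$ such sets $S$, and $Z\ge Z_{\mathscr A_S}$. So

$$(Z-1)_+=\sum_{J\text{ active}}\Big(1-\frac1Z\Big)\ge\frac1K\sum_S\ \sum_{J\supset S\text{ active}}\Big(1-\frac1{Z_{\mathscr A_S}}\Big)=\frac1K\sum_S(Z_{\mathscr A_S}-1)_+ . \tag{11}$$

Fix $W=\mathscr A_S$, and put $m=M-K+1\ge\max\{2,M/N\}$. Choose $\beta>0$ with $\beta B_2\subset B$, and define $R$ by $2\alpha(n+1)R^n=m\,\alpha(n)\beta^n$. In the $(n+1)$-dimensional space $W^\perp$, each of the $m$ sets $\mathscr A_J^1$ with $J\supset S$ contains the Euclidean $\beta$-neighborhood of a line through $0$.

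If $R\ge2\beta$, each neighborhood meets $RB_2$ in measure at least $\alpha(n)\beta^nR$. Then $Z_W-1$ has integral at least $\alpha(n+1)R^{n+1}$ over $W^\perp\cap RB_2$. If $R<2\beta$, then $Z_W=m\ge2$ on the ball of radius $R/2$. In both cases,

$$\int_{W^\perp\cap RB_2}(Z_W-1)_+\ge\alpha(n+1)(R/2)^{n+1}.$$

For $c$ small, $t\le cM^{-1/n}$ and $|y|\le R$ imply $\delta(ty)\le1/2$. Then $s_W(ty)\ge2^{1-K}s_W(0)$, which is bounded below independently of $W$. So each $S$ contributes at least $c'm^{1+1/n}t^{n+1}$ to the integral of (11), evaluated at $x/t$, over $B_\delta(1)$. Since $m\binom M{K-1}=K\binom MK$, the result follows.

### A.3. Proof of Proposition 2

Put $D=\mathscr C\cap B_2$ and $D'=(P_{W^\perp}D)\cap rB_2$. The subspace $V\cap W^\perp$ is uniform of codimension $n$ in $W^\perp$. On the event considered, it contains a point of $D'$ of length $r$, namely a multiple of $P_{W^\perp}x$. By (6) and Lemma 3, it is enough to prove that

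$$\mathcal V_{n+1}(D')\le4Nr\,\mathcal V_{n+1}(D).$$

Fix a unit vector $x_0\in\mathscr C$, and a unit vector $z\in W^\perp$ with $x_0\in W+\mathbb Rz$. Put $D''=P_{z^\perp}D'$. Then $D''\subset rB_2$ and $D'\subset D''+[-rz,rz]$. By (V2), (V4) and (V1),

$$\mathcal V_{n+1}(D')\le2r\,\mathcal V_n(D'')+\mathcal V_{n+1}(D'')\le r\Big(2+\frac{\sqrt{2\pi N}}{n+1}\Big)\mathcal V_n(D'').$$

The set $D''$ lies in the projection of $D$ onto $(W+\mathbb Rz)^\perp$, which is a subspace of $x_0^\perp$. By (V1), $\mathcal V_n(D'')\le\mathcal V_n(P_{x_0^\perp}D)$.

For $h>0$ we have $D+[0,hx_0]\subset(1+h)D$. Hence (V2) gives

$$\mathcal V_{n+1}(D)+h\,\mathcal V_n(P_{x_0^\perp}D)\le(1+h)^{n+1}\mathcal V_{n+1}(D).$$

Letting $h\to0$, we find $\mathcal V_n(P_{x_0^\perp}D)\le(n+1)\mathcal V_{n+1}(D)$. Since $2(n+1)+\sqrt{2\pi N}\le4N$, the claim follows.

### A.4. Proof of Proposition 3

As in Theorem 2, we may assume that the dictionary is standard. By (2),

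$$\lambda_-(K/M)^{K-1}\le\omega^n\qquad\text{and}\qquad\lambda_-^{1/n}K/M\le\omega .$$

Hence $p\le\lambda(K/M)^K\le(\lambda_+\omega)^n\le(16N)^{-n}$. In particular $p<1$, so $\tau<\|d\|$ for $d\in\Delta$. Each set $d+\tau B$ thus generates a cone $\mathscr C$ with $p(\mathscr C)\le p$, to which Proposition 2 applies.

*Step 1: truncation.* Let $X$ be the set of unit vectors in the union of these cones. Call $V$ *good* if it meets $X$. In that case, let $y(V)$ be the lexicographically smallest point of the compact set $V\cap X$; it is a Borel function of $V$.

Let $\#J=K$, and let $S\subset J$ have $j$ elements, $1\le j\le K-1$. When $\mathscr A_J$ is good, put

$$\rho(J,S)=|P_{\mathscr A_S^\perp}\,y(\mathscr A_J)|.$$

Given $\mathscr A_J$, the subspace $\mathscr A_S$ is uniform in $\mathscr A_J$, by rotation invariance. So, conditionally on $\mathscr A_J$ being good, $\rho(J,S)$ has the law of the variable of Lemma 4 with $k=K$ and $i=K-j$. Call this variable $\rho_j$. Define

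$$x_j=32Np\binom{M-K}{K-j},\qquad T_j=\binom Kj\,\mathbb E\min\{1,x_j\rho_j^{-n}\}.$$

Let $\xi_J$ be the indicator of the event that $\mathscr A_J$ is good and $\rho(J,S)^n\ge x_{\#S}$ for all such $S$. Put $Y'=\sum_J\xi_J\le Y$. A union bound gives

$$\mathbb E(Y-Y')\le\lambda\sum_j\binom Kj\mathbb P(\rho_j^n<x_j).$$

*Step 2: Poisson approximation.* The variable $\xi_J$ is independent of the family $\{\xi_{J'}:J'\cap J=\emptyset\}$. In this situation, [3, Theorem 1] states that $|\mathbb P(Y'=0)-\mathrm e^{-\mathbb EY'}|\le b_1+b_2$, where, summing over ordered pairs,

$$b_1=\sum_{J\cap J'\ne\emptyset}\mathbb E\xi_J\,\mathbb E\xi_{J'},\qquad b_2=\sum_{J\cap J'\ne\emptyset,\ J\ne J'}\mathbb E(\xi_J\xi_{J'}).$$

Both $\mathbb P(Y'=0)-\mathbb P(Y=0)$ and $\mathrm e^{-\mathbb EY'}-\mathrm e^{-\mathbb EY}$ lie in $[0,\mathbb E(Y-Y')]$. Therefore

$$|\mathbb P(Y=0)-\mathrm e^{-\mathbb EY}|\le\mathbb E(Y-Y')+b_1+b_2. \tag{12}$$

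A fraction at most $K^2/M$ of the sets $J'$ meet a given $J$. So $b_1\le\lambda^2K^2/M\le K\lambda\lambda_+\omega$.

For $b_2$, let $S=J\cap J'$ have $j$ elements. By symmetry, $\mathbb E(\xi_J\xi_{J'})$ is at most twice the probability that both subspaces are good and

$$x_j^{1/n}\le\rho(J,S)\le\rho(J',S).$$

Condition on the columns in $J$. Then $\mathscr A_{J'}$ is uniform among the $K$-dimensional subspaces containing $\mathscr A_S$. Apply Proposition 2 to each of the at most two cones, with $r=\rho(J,S)$. This yields

$$\mathbb E(\xi_J\xi_{J'})\le2p\ \mathbb E\big(16Np\,\rho_j^{-n}\,\mathbf 1_{\{\rho_j^n\ge x_j\}}\big).$$

For a given $J$, there are $\binom Kj\binom{M-K}{K-j}$ such sets $J'$. Together with Step 1, we obtain

$$\mathbb E(Y-Y')+b_2\le\lambda\sum_{j=1}^{K-1}T_j. \tag{13}$$

In the remaining steps, $i=K-j$ and $m=\min\{i,j\}$. Note that $K^3\omega\le1/4$.

*Step 3: the terms with $i\le n$.* Put $g_m=\max\{1,m/2\}$. Since $ij\ge K-1$ and $ij\ge mK/2$, we have $g_m\le ij/(K-1)\le i$. Moreover,

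$$\binom{M-K}{K-j}\le\binom{M-j}{K-j}\le\binom MK\Big(\frac KM\Big)^j.$$

It follows that

$$x_j^{i/n}\le32N\lambda_+\,\lambda_-^{i/n}(K/M)^{ij/n}\le32N\lambda_+\,\omega^{ij/(K-1)}\le32N\lambda_+\,\omega^{g_m}.$$

By Lemma 4, and because $u^{-i/n}\le1/u$ on $(0,1)$,

$$\begin{aligned}\mathbb E\min\{1,x_j\rho_j^{-n}\}&\le\int_0^1\min\{1,\,2K^{m/2}x_j^{i/n}/u\}\,du\\&\le64N\lambda_+K^{m/2}\int_0^1\min\{1,\omega^{g_m}/u\}\,du\ \le\ 64N\lambda_+K^{m/2}g_m\,\omega^{g_m}L .\end{aligned}$$

As $\binom Kj\le K^m$, we get $T_j\le64N\lambda_+L\,g_m(K^3\omega)^{g_m}$. Each value of $m$ occurs at most twice, and

$$\sum_{m\ge1}g_m(K^3\omega)^{g_m}\le K^3\omega\Big(1+\sum_{m\ge2}m\,2^{1-m}\Big)=4K^3\omega .$$

These terms therefore sum to at most $512NK^3\lambda_+\omega L$.

*Step 4: the terms with $i>n$.* Put $l=\min\{j,n\}$, so that $mn/i\le l$. By Lemma 4,

$$\mathbb E\rho_j^{-n}\le\int_0^\infty\min\{1,2K^{m/2}u^{-i/n}\}\,du=\frac i{i-n}\,(2K^{m/2})^{n/i}\le2K^{1+l/2}.$$

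Let $h_j$ be the probability that a uniform $K$-subset of $\{1,\dots,M\}$ meets a fixed one in exactly $j$ points. Then $\binom Kjx_j=32N\lambda h_j$, so $T_j\le64NK^{1+l/2}\lambda h_j$. For $1\le l\le n$,

$$\lambda\sum_{j\ge l}h_j\le\lambda\binom Kl\Big(\frac KM\Big)^l\le\lambda_+\Big(\lambda_-^{1/n}\frac{K^2}M\Big)^l\le\lambda_+(K\omega)^l .$$

Grouping the terms according to $l$, we see that they sum to at most

$$64NK\lambda_+\sum_{l\ge1}(K^{3/2}\omega)^l\le128NK^{5/2}\lambda_+\omega .$$

Inserting Steps 3 and 4 in (13), and then in (12), proves the proposition.

### A.5. Proof of Theorem 4

*Step 1: one subspace.* Let $x\ne0$, $z=x/|x|$ and $\eta_2\tau<|x|$. The cone generated by $x+\tau B$ has the convex base $z+Q$, where

$$Q=\Big\{\frac{\tau P_{z^\perp}w}{|x|+\tau\langle z,w\rangle}:w\in B\Big\},\qquad \frac{\tau\,P_{z^\perp}B}{|x|+\eta_2\tau}\subset Q\subset\frac{\tau\,P_{z^\perp}B}{|x|-\eta_2\tau}.$$

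By (9), $p(x)$ is the expected standard Gaussian measure of $GQ$. Dominated convergence and (V3) give

$$\tau^{-n}p(x)\to(2\pi)^{-n/2}|x|^{-n}\,\mathbb E\,\mathbb L^n(GP_{z^\perp}B)=\psi(x)\quad\text{as }\tau\to0 .$$

By (7), this convergence is dominated by a multiple of $|x|^{-n}$, which is integrable on $B_\delta(1)$. Lemma 1(ii) then shows that $F'(0)=\int_{B_\delta(1)}\psi=\mathbb E\,C_V$ for a uniform $V$.

*Step 2: comparing two tolerances.* We claim that, for every dictionary and $0<h\le1$,

$$\Phi_K(h\tau,\theta+\eta\tau)\ge h^n\,\Phi_K(\tau,\theta). \tag{14}$$

The argument contracts toward nearest points, a classical device for parallel sets (compare [8]). Enumerate $\mathscr E=\{V_1,V_2,\dots\}$. Let $E_l$ be the set of $d\in\Sigma_K^\tau\cap B_\delta(\theta)$ for which $l$ is the first index minimizing $\operatorname{dist}(d,V_l)$. Choose a Borel map $\varphi_l$ sending $y\in V_l^\perp$ to a nearest point of $V_l$, and put

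$$\Psi_l(v+y)=v+(1-h)\varphi_l(y)+hy,\qquad v\in V_l,\ y\in V_l^\perp .$$

By Fubini's theorem, the Borel bijection $\Psi_l$ multiplies measures by $h^n$.

Let $d\in E_l$ and $\sigma=\operatorname{dist}(d,V_l)$. Then $\|\Psi_ld-d\|=(1-h)\sigma$ and $\operatorname{dist}(\Psi_ld,V_l)\le h\sigma$. By the triangle inequality, $\operatorname{dist}(\Psi_ld,V_{l'})\ge h\sigma$ for all $l'$, strictly if $l'<l$. So $l$ is also the first minimizing index for $\Psi_ld$. The sets $\Psi_lE_l$ are thus disjoint. They lie in $\Sigma_K^{h\tau}\cap B_\delta(\theta+\eta\tau)$, which proves (14).

*Step 3: convergence away from the origin.* Put $t_M(s)=(s/\binom MK)^{1/n}$ and $f_M(s)=\Phi_K(t_M(s),1)$. We must show that $f_M/F\to1$ uniformly on $(0,\infty)$. By Theorem 2 and Step 1, $\mathbb Ef_M(s)\to F(s)$ for each $s$.

Let $\bar C=\sup_VC_V<\infty$. By Lemma 1(ii), changing one column changes $f_M(s)$ by at most

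$$\binom{M-1}{K-1}\bar C\,t_M(s)^n=\bar CKs/M.$$

Almost surely, $\mathbf C_K/\binom MK$ is the average of $C_{\mathscr A_J}$ over all $J$ with $\#J=K$. Counting degenerate $J$ as $0$, changing one column changes this average by at most $\bar CK/M$.

By McDiarmid's inequality [11], a function of $M$ independent variables with differences at most $c/M$ deviates from its mean by more than $u$ with probability at most $2\mathrm e^{-2Mu^2/c^2}$. The Borel–Cantelli lemma shows that, almost surely, $\mathbf C_K/\binom MK\to F'(0)$ and $f_M(s)\to F(s)$ for all rational $s>0$.

The functions $f_M$ are nondecreasing and bounded by $F(\infty)=\mathbb L^N(B_\delta(1))$, and $F$ is continuous. So the convergence is uniform. Hence $f_M/F\to1$ uniformly on $[s_0,\infty)$ for every $s_0>0$.

*Step 4: convergence near the origin.* Let $s\le s_0$ and $t_0=t_M(s_0)$, with $M$ so large that $\eta t_0<1$. Apply (14) with $\tau=t_0$, $\theta=1-\eta t_0$ and $h^n=s/s_0$. By scaling, monotonicity in $\tau$ and the upper bound of Theorem 1,

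$$(1-\eta t_0)^N\,\frac{f_M(s_0)}{s_0}\le\frac{f_M(s)}s\le\frac{\mathbf C_K}{\binom MK}.$$

As $M\to\infty$, the two bounds tend to $F(s_0)/s_0$ and $F'(0)$. By concavity, $F(s)/s$ lies between these same two numbers. Their ratio tends to $1$ as $s_0\to0$, which completes the proof.
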